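# A Geometric Threshold for Real-Time Intelligence

Claude

*Autonomous unpublished manuscript*

## Abstract

The maximum of Gavane's measure of real-time intelligence can be approached by agents whose finite control grows without bound. We ask whether it can also be approached by connecting ever more cells of bounded size, when crossing a link takes one cycle and all interaction passes through one cell. To every undirected network $G$ of bounded degree we assign a number $\beta(G)$, defined by cuts weighted by round-trip time, and we compare it with the number $q$ of possible perceptions. If $\beta(G)>q$, finite-state cells of a fixed size approach the maximum. If $\beta(G)<q$, every cell size has a ceiling strictly below the maximum, however many cells are used, even if they have work tapes or are quantum. Both statements hold for every universal prior and every positive summable discount function. The case $\beta(G)=q$ is settled for trees, but not in general. It follows that hardware of bounded density and signal speed has a ceiling in Euclidean space of any dimension, and that freely wired cells of bounded size can approach the maximum if and only if they are allowed at least $q^2+1$ neighbors.

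**Keywords:** intelligence measure, real-time computation, physical limits, branching number, reinforcement learning

## 1. Introduction

Universal intelligence scores an agent by its expected reward over all computable environments (Legg and Hutter, 2007). The top of the scale is the incomputable agent AIXI (Hutter, 2005). A basic question is how close to the top one can get by adding hardware. The question has practical counterparts, since larger machines and large collectives of machines are among the proposed routes to superintelligence (Genewein et al., 2026).

Gavane (2013) made hardware matter by treating each machine step as a cycle of interaction. He showed that finite automata approach the maximum of the resulting measure. He also observed that these automata cannot be built, because a finite control must fit within the distance that light travels in one step. As a model without this size restriction he described pipelines of arbitrarily many small machines. He proposed to compare the scalability of models by their most intelligent agents, and remarked that accurate bounds are very hard to obtain.

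Earlier work does not supply such bounds. Bounded optimality (Russell and Subramanian, 1995) and space-time embedded intelligence (Orseau and Ring, 2012) define the best agent for given hardware, but do not determine which hardware approaches the maximum. Signal delay is known to limit particular computations (Chazelle and Monier, 1985; Vitányi, 1988), and Cole (1969) proved real-time lower bounds for arrays by counting the cells near the input. But failure at one task need not lower an agent's intelligence, since the failing behavior may be rewarded in other environments. Indeed, Leike and Hutter (2015a) showed that every computable policy is nearly optimal under some universal prior. Their theorem that no computable policy is exactly optimal (Leike and Hutter, 2015b) holds for all priors, but it does not bound the supremum over a family of growing machines.

In this paper we find the threshold at which adding bounded cells suffices. The cells occupy an undirected network $G$ of bounded degree, each link delays a message by one cycle, and one cell interacts with the environment. We define a *round-trip capacity* $\beta(G)$. If it exceeds the number $q$ of possible perceptions, cells of a fixed size can follow any policy for any finite time, with no delay (Theorem 8). If it is less than $q$, their intelligence is bounded away from the maximum (Theorem 9). The height of this ceiling depends on the prior, the discount function and the cell size, but its existence depends on none of them. Under geometric discounting, the shortfall for long horizons is at least a constant that is independent of the cell size. At $\beta(G)=q$ our answer is complete only for trees.

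Section 2 recalls the measure and fixes its treatment of environments that may stop. Section 3 defines agents on networks, and Section 4 defines the capacity and computes it in the main cases. Section 5 proves the two theorems and derives their consequences. Section 6 discusses what remains open.

## 2. Real-Time Intelligence

We follow Gavane (2013), with the clarification stated after Definition 2.

**Definition 1 (Interaction)** *The perception space is $\mathcal P=\mathcal O\times\mathcal R$ and the action space is $\mathcal A$. The sets $\mathcal O$, $\mathcal A$ and $\mathcal R\subset\mathbb Q\cap[0,1]$ are finite, and each contains $0$ and $1$. We write $q:=|\mathcal P|\ge4$, and $r(x)$ for the reward in a perception $x$. In cycle $t\ge1$ the environment produces $x_t\in\mathcal P$ and the agent replies with $y_t\in\mathcal A$. A policy $p$ sets $y_t=p(x_{1:t})$. An environment is a chronological conditional semimeasure $\nu(x_{1:t}\mid y_{<t})$.*

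**Definition 2 (Value)** *A discount function $\gamma$ is positive and satisfies $\sum_t\gamma(t)\le1$. Its tail is $\Gamma(t):=\sum_{s>t}\gamma(s)$. The value of $p$ in $\nu$ is*
$$V^{p\nu}_\gamma:=\sum_{t\ge1}\gamma(t)\sum_{x\in\mathcal P^t}\nu(x\mid y_{<t})\,r(x_t),\qquad\text{where } y_s=p(x_{1:s}).$$

An environment that stops thus pays nothing further, and earlier rewards are kept. This is the recursive value of Leike and Hutter (2015b). It equals Gavane's value when $\nu$ is a measure. For semimeasures, it is the version that has the monotonicity in the horizon on which his proofs rely.

**Definition 3 (Intelligence)** *Let $\mu_0,\mu_1,\ldots$ enumerate the lower semicomputable environments. A prior is a sequence of positive weights $w_i$ with sum at most $1$, and $\xi:=\sum_iw_i\mu_i$. An agent $T$ with policy $p_T$ has intelligence $\mathcal I(T):=V^{p_T\xi}_\gamma$. The maximum is $\mathcal I^*:=\sup_pV^{p\xi}_\gamma$.*

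The algorithmic probabilities given by any universal prefix machine form such a prior. A randomized policy is a mixture of deterministic ones. Its value is the corresponding average and is at most $\mathcal I^*$.

## 3. Network Agents

We now fix the size of the components and let their number grow.

**Definition 4 (Network)** *A network is a connected undirected graph $G$, finite or infinite, with degrees at most some $\Delta<\infty$ and a distinguished vertex $o$, called the port. The distance from $o$ to $v$ is $d(v)$.*

**Definition 5 (Network Agent)** *An agent of width $b$ on $G$ has cells at finitely many vertices, including $o$. A cell has $b$ bits of memory and at most $b$ one-head work tapes with $b$-bit squares. In cycle $t$ each cell takes one step. It reads its memory, its scanned squares and the $b$-bit messages sent by its neighbors in cycle $t-1$. It then rewrites its memory and those squares, moves each head by at most one square, and sends a message to each neighbor. In the same step the port reads $x_t$ and outputs $y_t$. Vacant vertices send zeros. The initial contents, including the messages of cycle $0$, are part of the design.*

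*The rule for a step may depend arbitrarily on the cell and on $t$, and may be randomized. Memories and messages may consist of qubits in any initial state, in which case steps are quantum operations. Tapes, head moves, perceptions and actions are classical.*

*An agent is* simple *if its cells are deterministic finite automata, with no tapes and with rules independent of $t$. The supremum of $\mathcal I(T)$ over all agents of width $b$ on $G$ is $\mathcal I_b(G)$.*

Our constructions use only simple agents, which are transducers in Gavane's sense. Our impossibility results cover all agents of Definition 5, so they do not depend on any restriction to computable rules. A pipeline of bounded transducers, folded so that its two ends meet at the port, is an agent of bounded width on a ray.

## 4. Round-Trip Capacity

Suppose that a cell $v$ sends advice to the port along a path of length $\ell$. When the advice arrives, the port has seen $d(v)+\ell$ perceptions that $v$ had not seen when sending it. Advice meant for one continuation of the history is therefore relevant to only one of $q^{d(v)+\ell}$ possibilities. This suggests the following way to weigh a cut.

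**Definition 6 (Round-Trip Capacity)** *A region is a finite connected set $D$ of vertices that contains $o$. Its boundary $\partial D$ consists of the vertices outside $D$ with a neighbor in $D$. For $v\in D\cup\partial D$, let $\ell_D(v)$ be the length of a shortest path from $v$ to $o$ whose other vertices lie in $D$. For $\lambda\ge1$ put*
$$\|D\|_\lambda:=\sum_{v\in\partial D}\lambda^{-d(v)-\ell_D(v)},\qquad\kappa_\lambda(G):=\inf_D\|D\|_\lambda .$$
*The round-trip capacity is $\beta(G):=\sup\{\lambda\ge1:\kappa_\lambda(G)>0\}$, with $\beta(G):=1$ for finite $G$.*

The outward distance is measured in the whole network, and the return distance inside the region. The definition is modeled on the branching number $\mathrm{br}(G)$ of an infinite tree (Lyons, 1990). That number is the supremum of the $\lambda$ for which $\inf_D\sum_{v\in\partial D}\lambda^{-d(v)}>0$.

**Proposition 7** *Let $G$ be infinite, and let $s_j$ be the number of vertices with $d(v)=j$.*

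1. *$\beta(G)^2\le\liminf_js_j^{1/j}$. In particular, networks of subexponential growth have $\beta(G)=1$.*
2. *If $G$ is a tree, then $\beta(G)^2=\mathrm{br}(G)$.*
3. *If $G$ is vertex-transitive, then $\beta(G)^2=\lim_js_j^{1/j}$.*

**Proof** The ball of radius $j-1$ has $\|D\|_\lambda=s_j\lambda^{-2j}$, which gives the first claim. In a tree $\ell_D=d$, which gives the second.

For the third, the limit exists because $s_{i+j}\le s_is_j$. Suppose that $\|D\|_\lambda<1$ for some $D$, and put $A_j:=\sum_{i\le j}s_i\lambda^{-2i}$. A shortest path from $o$ to a vertex outside $D$ first leaves $D$ at some $v\in\partial D$ with $\ell_D(v)=d(v)$. Splitting such paths at $v$ and using transitivity gives $A_j\le|D|+\|D\|_\lambda A_j$. So $A_j$ is bounded and $\lambda^2\ge\lim_js_j^{1/j}$. Hence $\kappa_\lambda(G)\ge1$ whenever $\lambda^2$ is below this limit. ■

Growth alone does not determine the capacity. Attach a complete $k$-ary tree of depth $i$ to the $i$th vertex of a ray. Then $s_{2i}\ge k^i$, but $\beta(G)=1$, because a single distant vertex is the boundary of a region. Counting cells therefore cannot give the correct threshold in general.

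## 5. Theoretical Results

**Theorem 8** *Suppose that $\beta(G)>q$, or that $G$ is a tree with $\kappa_q(G)>0$. Then there is a width $b$, depending only on $G$, $\mathcal P$ and $\mathcal A$, such that for every policy $p$ and every $n$, some simple agent of width $b$ on $G$ agrees with $p$ in the first $n$ cycles. Consequently $\mathcal I_b(G)=\mathcal I^*$ for every prior and every discount function.*

**Theorem 9** *Suppose that $\kappa_q(G)=0$, which holds whenever $\beta(G)<q$. Fix any prior and any width $b$. Let $w>0$ be the prior weight of the environment in Definition 14, which does not depend on $G$ or $b$.*

1. *For every discount function, $\mathcal I_b(G)<\mathcal I^*$.*
2. *For $\gamma(t)=(1-\alpha)\alpha^{t-1}$, we have $\liminf_{\alpha\to1}(\mathcal I^*-\mathcal I_b(G))\ge c$, where $c>0$ depends only on $q$ and $w$.*
3. *For the same discount functions, every fixed agent $T$ on $G$ satisfies $\liminf_{\alpha\to1}(\mathcal I^*-\mathcal I(T))\ge w$.*

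We prove Theorem 8 first. Its idea is to let candidate actions flow toward the port while perceptions flow away from it. A candidate is dropped when it meets a perception that rules it out. This uses the look-ahead principle of delayed logic (Arden, 1961), with local clocks shifted as in retiming (Leiserson and Saxe, 1983). The difficulty is to route the candidates so that no cell carries too many.

**Definition 10 (Supply Tree)** *For a subtree of $G$ rooted at $o$, let $\ell(v)$ be the depth of $v$ in the subtree, and let $\rho(v):=d(v)+\ell(v)$. An $(n,K)$-supply tree is a finite such subtree, all of whose leaves have depth at least $n$, with a probability distribution on its leaves such that the mass $\Theta(v)$ of the leaves at or below each vertex $v$ satisfies $\Theta(v)\le Kq^{-\rho(v)}$.*

From a parent to a child, $\rho$ increases by $0$, $1$ or $2$.

**Lemma 11** *If $G$ has an $(n,K)$-supply tree, then every policy $p$ is followed for $n$ cycles by a simple agent on $G$ whose width depends only on $K$, $q$ and $|\mathcal A|$.*

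**Proof** Identify $\mathcal P$ with $\{0,\ldots,q-1\}$, and put $x_t:=0$ for $t\le0$. For a word, or a left-infinite sequence with finitely many nonzero terms, $z=\cdots z_{m-1}z_m$, define
$$\phi(z):=\sum_{i\ge0}z_{m-i}\,q^{-i-1}\in[0,1).$$
For a word $u$, let $[u]$ be the interval $[\phi(u),\phi(u)+q^{-|u|})$. If $z$ ends with $u$, then $\phi(z)\in[u]$. Give each tree vertex $v$ a half-open interval $J_v$ of length $\Theta(v)$, so that $J_o=[0,1)$ and the intervals of the children of $v$ partition $J_v$.

Put cells on a ball that contains the tree, and relay the perceptions outward along shortest paths of $G$. In cycle $t$ the cell $v$ then knows $x_\tau$ and $x_{\tau-1}$, where $\tau:=t-d(v)$.

A tree vertex $v$ has a register $(v,u)$ for each word $u$ of length $\rho(v)$ such that $[u]$ meets $J_v$. There are at most $K+2$ such words. A register holds an action or the blank $\bot$, and in every cycle all registers are sent to the parent.

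To update $(v,u)$ in cycle $t$, consider each child $v'$, and let $a$ consist of the last $\rho(v')-\rho(v)$ symbols of $x_{\le\tau}$. If for some child the register $(v',au)$ exists and held an action in cycle $t-1$, copy that action, taking the first such child. Otherwise write $\bot$. This is a fixed finite-state rule of bounded width.

We claim that the initial messages can be chosen so that the following holds whenever $t\ge0$ and $m:=t+\ell(v)$ lies between $1$ and $n$. Put $z:=x_{\le\tau}u$, whose last index is $\tau+\rho(v)=m$. Then in cycle $t$,
$$(v,u)\ \text{ holds }\ \begin{cases}p(z_{1:m})&\text{if }\phi(z)\in J_v,\\ \bot&\text{otherwise.}\end{cases}\tag{1}$$
For $t=0$ we have $\tau\le0$. So $z$ does not depend on the perceptions, and we can use (1) to define the initial messages.

For $t\ge1$ we have $\ell(v)<n$, so $v$ is not a leaf. Each child satisfies $t-1-d(v')=\tau-|a|$. Hence $(v',au)$, if it exists, refers in cycle $t-1$ to the same $z$ and $m$. If $\phi(z)\in J_v$, then $\phi(z)\in J_{v'}$ for exactly one child. That child has the register $(v',au)$, since $\phi(z)\in[au]$. By induction this register holds $p(z_{1:m})$, and the other registers consulted are blank. If $\phi(z)\notin J_v$, all of them are blank. This proves (1).

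The port has one register, for the empty word. It outputs the contents, or $0$ if they are blank. By (1), its output is $p(x_{1:t})$ for all $t\le n$. ■

To obtain a supply tree we turn the cut condition into a flow, and then let each vertex choose one outgoing edge at random. Such rounding is used for confluent flows (Chen, Rajaraman, and Sundaram, 2006). We control it by the energy method for trees (Lyons and Peres, 2016).

**Lemma 12** *Under the hypothesis of Theorem 8, there is a $K$ such that $G$ has an $(n,K)$-supply tree for every $n\ge1$.*

**Proof** Call the vertices with $d(v)=n$ *sources*. First let $G$ be a tree with $\kappa_q(G)>0$, and give each $v\ne o$ the capacity $q^{-2d(v)}$. Every set of vertices that separates $o$ from the sources contains the boundary of a region. The max-flow min-cut theorem therefore gives a flow of value $\kappa_q(G)$. Normalizing it gives a supply tree with $K=\max(1,1/\kappa_q(G))$.

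Now let $\beta(G)>q$. Fix $q<\lambda<\lambda_1<\beta(G)$, and put
$$\kappa:=\kappa_{\lambda_1}(G)>0,\qquad C:=1+\frac2\kappa\sum_{i\ge1}(\lambda/\lambda_1)^i .$$

*Step 1: a distribution on routes.* A route is a simple path $v_m,\ldots,v_1,v_0=o$ in which $v_m$ is a source and all other vertices have $d(v_i)<n$. Its load is $\lambda^{d(v_i)+i}$ at $v_i$ for $i\ge1$, and zero elsewhere. We claim that some distribution on routes has expected load at most $C$ at every vertex. By the minimax theorem, it suffices to find, for each probability vector $\omega$ on $\{v:1\le d(v)\le n\}$, a route whose $\omega$-average load is at most $C$.

Accept $o$ at stage $0$. At stage $i\ge1$, examine the previously unseen neighbors of the vertices accepted at stage $i-1$. Accept such a vertex $v$ if $\omega(v)\lambda_1^{d(v)+i}<2/\kappa$, and reject it otherwise. Stop when a source is accepted.

Suppose that this never happens. Then the accepted vertices form a region $D$, the rejected ones form $\partial D$, and a vertex examined at stage $i$ has $\ell_D(v)=i$. It follows that $\|D\|_{\lambda_1}\le(\kappa/2)\sum_v\omega(v)<\kappa$, a contradiction. So a source is accepted. Tracing it back gives a route with $\omega(v_i)\lambda^{d(v_i)+i}\le(2/\kappa)(\lambda/\lambda_1)^i$ for all $i\ge1$, as required.

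*Step 2: an acyclic flow.* Give the directed edge $(v_i,v_{i-1})$ of a route the amount $\lambda^i$, and let $f(u,v)$ be the expected amount on $(u,v)$. Put $g(o):=1$ and $g(u):=\sum_vf(u,v)$ for $u\ne o$. No flow leaves $o$ or enters a source, and
$$g(u)\le C\lambda^{-d(u)},\qquad\sum_uf(u,v)=\lambda g(v)\quad\text{if }d(v)<n.\tag{2}$$

We may assume that $f$ has no directed cycle. To see this, relax the equalities in (2) to "$\ge$". Among the nonnegative solutions bounded by $f$, choose one with the least sum. It satisfies the equalities, since an excess inflow could be lowered. If it were positive on a cycle, we could subtract $\varepsilon,\varepsilon\lambda^{-1},\varepsilon\lambda^{-2},\ldots$ from the successive edges. This preserves the relaxed conditions and lowers the sum.

*Step 3: a random tree.* Each $u\ne o$ with $g(u)>0$ independently chooses a parent $v$ with probability $f(u,v)/g(u)$. By (2) and acyclicity, the result is a tree rooted at $o$. Give each source $s$ in it the mass $g(s)\lambda^{-\ell(s)}$, and let $\Theta(v)$ be the total mass at or below $v$.

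For a directed path $\pi$, let $\Pr[\pi]$ be the probability that all its edges are chosen. Induction along the acyclic flow gives
$$\sum_{\text{sources }s}\ \sum_{\pi:\,s\to u}g(s)\lambda^{-|\pi|}\Pr[\pi]=g(u).\tag{3}$$
In particular $\mathbb E\,\Theta(o)=1$. The choices along a path into $u$ are independent of $\ell(u)$. Vertices of equal depth have disjoint subtrees, so for each $i$,
$$\sum_ug(u)\lambda^{-i}\Pr[\ell(u)=i]=\mathbb E\sum_{u:\,\ell(u)=i}\Theta(u)\le1.\tag{4}$$

Define the energy $\mathcal E:=\sum_v\Theta(v)^2q^{\rho(v)}$, and expand it over ordered pairs of sources. Suppose that the paths of a pair first meet at $u$, at depth $i$. The sum of $q^{\rho(v)}$ over their common vertices is then at most $(i+1)q^{d(u)+i}$. The two paths into $u$ and the path from $u$ to $o$ involve the choices of disjoint sets of vertices, so their probabilities multiply. We drop the requirement that the two paths be disjoint and apply (3) twice:
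$$\mathbb E\,\mathcal E\le\sum_{u,i}g(u)^2\lambda^{-2i}(i+1)q^{d(u)+i}\Pr[\ell(u)=i]\le C\sum_{i\ge0}(i+1)(q/\lambda)^i=:K_0 .$$
The second inequality uses $g(u)q^{d(u)}\le C$ and (4).

Since $\mathbb E\,\Theta(o)^2\ge1$, some outcome has $\Theta(o)>0$ and $\mathcal E\le K_0\Theta(o)^2$. Fix it and rescale so that $\Theta(o)=1$. Now $\mathcal E\le K_0$ is the mean, over a source drawn according to its mass, of the sum of $\Theta(v)q^{\rho(v)}$ along its path. So this sum is at most $2K_0$ for sources of total mass at least $1/2$. Keeping only their paths and normalizing again gives an $(n,4K_0)$-supply tree. ■

**Proof of Theorem 8** Lemmas 11 and 12 give the agents. An agent that agrees with $p$ for $n$ cycles has intelligence at least $V^{p\xi}_\gamma-\Gamma(n)$, and $\Gamma(n)\to0$. ■

We turn to Theorem 9. We first show that no encoding of messages evades the weights in Definition 6. The test is to recall one entry of a table as soon as its address has been read. We use the chain-rule method for random access codes (Nayak, 1999; Pawłowski et al., 2009), applied to the steps in the order in which the address reaches them.

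Below, $I$ denotes quantum mutual information in bits, which is Shannon's for classical agents. We use the chain rule, data processing, and the fact that adjoining $m$ qubits to one argument increases $I$ by at most $2m$ (Nielsen and Chuang, 2000). We condition only on classical variables.

**Lemma 13** *Let $1\le k\le n$, and let $F=(F_x)_{x\in\mathcal P^n}$ have independent uniform entries in $\{0,1\}^k$. An agent of width $b$ on $G$ starts in a possibly random configuration that may depend on $F$. It receives an independent uniform address $x\in\mathcal P^n$ in cycles $1,\ldots,n$, followed by fixed perceptions. Let $Y:=y_n\cdots y_{n+k-1}$. Then for every region $D$,*
$$\Pr[Y=F_x]\le2^{-k}+\sqrt{2\Delta b\,q^k\|D\|_q+C_D\,nq^{-n}},$$
*where $C_D$ depends only on $b$, $\Delta$ and $|D|$.*

**Proof** Put $N:=n+k-1$. Only tape squares within distance $N$ of the initial head positions matter, and we count them as part of their cell's memory. We treat vacant vertices of $D\cup\partial D$ as cells that send zeros.

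The step $(v,t)$, for $1\le t\le N$, has *local time* $\tau:=t-d(v)$. Execute the steps one at a time in order of increasing $\tau$, breaking ties by increasing $t$. This order is valid, because the inputs of $(v,t)$ come from cycle $t-1$ and from local times at most $\tau$. Just before and just after a step of local time $\tau$, the joint state of $F$ and the agent depends only on the address symbols with index at most $\tau$.

Call $(v,t)$ *inner* if $v\in D$ and $t+\ell_D(v)\le N$. At any moment, let $Z$ consist of the actions output so far, together with the existing memories and messages that will next be read by an inner step. Write $Z^x$ for this system when the address is $x$. Order the addresses lexicographically and define
$$\Phi:=q^{-n}\sum_xI(F_x;Z^x\mid F_{<x}).$$

Initially $Z^x$ does not depend on $x$, and it has at most $|D|(b+\Delta b+b^2(2N+1))$ qubits. By the chain rule, $\Phi=q^{-n}I(F;Z)=O(nq^{-n})$. Implied constants depend only on $b$, $\Delta$ and $|D|$.

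For each fixed $x$, an inner step acts on $Z^x$ alone and possibly discards part of the result. It cannot increase $\Phi$.

Any other step $(v,t)$ leaves the joint state of $F$ and the old $Z^x$ unchanged. It enlarges $Z^x$ only by sending messages to inner steps $(u,t+1)$. In that case $t+\ell_D(v)\le t+1+\ell_D(u)\le N$. As the step is not inner, it follows that
$$v\in\partial D\qquad\text{and}\qquad\tau\le N-d(v)-\ell_D(v).\tag{5}$$

For such a step, divide the addresses into blocks according to their first $j:=\min(n,\max(\tau,0))$ symbols. Each block $B$ is a lexicographic interval on which the state does not depend on $x$. By the chain rule, its terms in $\Phi$ sum to $q^{-n}I(F_B;Z\mid F_{<B})$. The step adds at most $\Delta b$ qubits and there are $q^j$ blocks. Hence $\Phi$ increases by at most $2\Delta b\,q^{j-n}$.

The steps that satisfy (5) and have $\tau\le0$ contribute $O(nq^{-n})$ in total. For each $v\in\partial D$, the remaining steps contribute a geometric series with sum at most $2\Delta b\,q^{k-d(v)-\ell_D(v)}$. At the end, therefore,
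$$\Phi\le2\Delta b\,q^k\|D\|_q+C_D\,nq^{-n}.$$

The final $Z^x$ contains $Y$, and the entries of $F$ are independent. So at address $x$ we have $I(F_x;Y)\le I(F_x;Z^x\mid F_{<x})$. If $Y$ were independent of $F_x$, they would agree with probability at most $2^{-k}$. By Pinsker's inequality the true probability is at most $2^{-k}+\sqrt{I(F_x;Y)}$. Averaging over $x$ and using the concavity of the square root completes the proof. ■

We now place these tests in one environment. The addresses use the rewards as well as the observations, so that each symbol has $q$ possible values. Random pauses make any given cycle unlikely to fall within a test, which lets us handle every discount function.

**Definition 14 (Recall Environment)** *The computable environment $\mu$ runs episodes $n=1,2,\ldots$, each with four phases. All its random choices are independent.*

1. *Table. For $nq^n$ cycles the observations are fair bits. They list a table $F:\mathcal P^n\to\{0,1\}^n$.*
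2. *Pause. The observations are $0\cdots01$, with total length uniform in $\{1,\ldots,2^n\}$.*
3. *Address. For $n$ cycles the perceptions are uniform in $\mathcal P$. They form an address $x$.*
4. *Reply. For $n-1$ cycles the observation is $0$.*

*The $n$ actions beginning in the last address cycle are the answers. The $i$th answer is right if it equals the $i$th bit of $F_x$. Outside address phases, the reward is $1$ if all answers given so far to the latest address are right, and $0$ otherwise. Before the first address it is $0$.*

Let $t_n$ be the last address cycle of episode $n$. Let $H_n$ be the history up to and including the action of that cycle. The phases can be read off the history, and always
$$nq^n\le t_n\le3nq^n,\qquad t_{n+1}-t_n\ge(n+1)q^{n+1}.\tag{6}$$

**Lemma 15** *Suppose that $\kappa_q(G)=0$, and fix $b$ and $\eta>0$. There is an $n_*$ such that the following hold in $\mu$ for every agent of width $b$ on $G$, every $n\ge n_*$, and every value $h$ of $H_n$ that has positive probability.*

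1. *$H_n$ ends with a wrong answer with probability at least $1/3$.*
2. *Given $h$, the expected reward in a cycle $t>t_n$ is at most $\eta$, provided that $h$ ends with a wrong answer or $t>3(n+1)q^{n+1}$.*
3. *If the last action of $h$ is replaced by the right answer, and all later answers are right, then the expected reward in each cycle $t>t_n$ is at least $1-\eta$.*

**Proof** As long as the answers are right, the perceptions in a reply phase are fixed. So Lemma 13, applied to the first $k$ bits of the table entries, bounds the probability that the first $k$ answers of episode $m$ are right. The bound also holds conditionally on all pause lengths and on any history preceding that episode.

Since $\|D\|_q$ can be made arbitrarily small, this probability is at most $2^{-k}+o(1)$ as $m\to\infty$ with $k$ fixed, uniformly over agents and conditions. Taking $k=1$ proves the first claim. Taking $k$ large shows that, for all large $m$, all $m$ answers are right with probability at most $\eta/2$.

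Given $h$, a fixed cycle $t$ lies in the address or reply phase of episode $m>n$ with probability at most $2m2^{-m}$. This follows by conditioning on every pause length except that of episode $m$. For large $n$ these bounds sum to at most $\eta/2$, which proves the third claim.

For the second claim, fix later pause lengths for which $t$ lies in none of these phases. If the latest address at cycle $t$ is that of episode $n$, then $t<t_{n+1}$. In that case the proviso and (6) imply that $h$ ends with a wrong answer, so the reward is $0$. Otherwise a positive reward requires all answers of a particular episode $m>n$ to be right, which has probability at most $\eta/2$. ■

It remains to turn failure in $\mu$ into a loss in $\xi$. The idea is to wait until $\xi$ itself predicts that the agent will earn almost nothing. Switching to correct answers at that point gains reward in $\mu$ and can lose very little elsewhere. Leike and Hutter (2015b) use this reasoning for a single computable policy. Here it must be made quantitative and uniform over agents.

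**Proof of Theorem 9** Let $T$ have width $b$. Write $\mathsf P$ and $\mathsf Q$ for the probabilities of histories when $T$ interacts with $\mu$ and with $\xi$. Then $\mathsf Q\ge w\mathsf P$. The values of $H_n$ form a prefix-free set, so their total $\mathsf Q$-probability is at most $1$. Hence
$$L_n:=\mathbb E_{\mathsf P}\ln\frac{\mathsf P(H_n)}{\mathsf Q(H_n)}\in[0,\ln(1/w)].$$
For $n<n'$, the chain rule gives
$$L_{n'}-L_n=\mathbb E_{\mathsf P}\,\delta(H_n).\tag{7}$$
Here $\delta(h)\ge0$ is the relative entropy of $\mathsf P(\cdot\mid h)$ with respect to $\mathsf Q(\cdot\mid h)$ on the values of $H_{n'}$. We assign all remaining $\mathsf Q$-probability to one extra outcome.

Let $0<\eta<1$, take $n_*$ from Lemma 15, and let $n\ge n_*$. Call $n'>n$ *far from* $n$ if $\Gamma(t_{n'})\le\eta\,\Gamma(t_n)$ always holds. By (6), every sufficiently large $n'$ is far from $n$. For a value $h$ of $H_n$, write $\Gamma_h:=\Gamma(t_n)$. Let $R_{\mathsf P}(h)$ and $R_{\mathsf Q}(h)$ be the conditional expected discounted rewards after $h$.

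If $n'$ is far from $n$ and $\delta(h)\le2\eta^2$, then
$$R_{\mathsf Q}(h)\le R_{\mathsf P}(h)+2\eta\Gamma_h.\tag{8}$$
Indeed, by Pinsker's inequality the two conditional distributions are within $\eta$ in total variation. Assign to each value of $H_{n'}$ the discounted reward that it contains after $h$, and assign $\Gamma_h$ to the extra outcome. The two expectations of this function differ by at most $\eta\Gamma_h$. Rewards after $t_{n'}$ add at most another $\eta\Gamma_h$.

Let $\mathcal H$ be any set of values of $H_n$. Consider the randomized policy that follows $T$ until $T$ is about to complete a history in $\mathcal H$. It then gives the right answer, and continues to give right answers whenever the history is consistent with $\mu$. Its value is at most $\mathcal I^*$. Rewards are nonnegative and $\xi\ge w\mu$, so the third claim of Lemma 15 gives
$$\mathcal I^*-\mathcal I(T)\ge\sum_{h\in\mathcal H}\Big(w(1-\eta)\,\mathsf P(h)\Gamma_h-\mathsf Q(h)R_{\mathsf Q}(h)\Big).\tag{9}$$

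*Part 1.* Put $\eta:=w/100$ and $M:=\lceil3\eta^{-2}\ln(1/w)\rceil$. Choose $n_*\le n_0<\cdots<n_M$, independently of $T$, with each term far from the preceding one. Some consecutive pair $n,n'$ satisfies $L_{n'}-L_n\le\eta^2/3$.

Let $\mathcal H$ consist of the values $h$ of $H_n$ that end with a wrong answer and satisfy both $\delta(h)\le2\eta^2$ and $\mathsf Q(h)\le12\,\mathsf P(h)$. By Lemma 15, (7) and Markov's inequality,
$$\mathsf P(\mathcal H)\ge\tfrac13-\tfrac16-\tfrac1{12}=\tfrac1{12}.$$
For $h\in\mathcal H$, Lemma 15 and (8) give $R_{\mathsf Q}(h)\le3\eta\Gamma_h$. The corresponding term of (9) is thus at least $(w(1-\eta)-36\eta)\mathsf P(h)\Gamma_h\ge(w/2)\mathsf P(h)\Gamma_h$. By (6),
$$\mathcal I^*-\mathcal I(T)\ge\frac w{24}\,\Gamma(3n_Mq^{n_M})>0.\tag{10}$$
This bound does not depend on $T$.

*Part 2.* Now $\Gamma(t)=\alpha^t$. Keep $\eta$ and $M$, and let $n_0$ be least with $\alpha^{n_0q^{n_0}}\le\eta$. For $\alpha$ close to $1$ we have $n_0\ge\max(n_*,2)$, and by (6) we may take $n_j:=n_0+j$. Increasing $n$ by one multiplies $nq^n$ by at most $2q$, so
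$$n_Mq^{n_M}\le(2q)^{M+1}(n_0-1)q^{n_0-1}.$$
By the minimality of $n_0$, the bound (10) is at least $c:=(w/24)\,\eta^{3(2q)^{M+1}}$.

*Part 3.* Fix $T$ and any $0<\eta<1$. The sequence $L_n$ is bounded, nondecreasing and independent of $\alpha$. Choose $n\ge n_*$ with $L_{n'}-L_n\le2\eta^3$ for all $n'>n$. Let $\alpha$ be so close to $1$ that $\alpha^{3(n+1)q^{n+1}}\ge1-\eta$, and choose $n'$ far from $n$.

The set $\mathcal H:=\{h:\delta(h)\le2\eta^2\}$ has $\mathsf P(\mathcal H)\ge1-\eta$. Its members satisfy $\Gamma_h\ge1-\eta$, and $R_{\mathsf P}(h)\le2\eta$ by Lemma 15. Hence $R_{\mathsf Q}(h)\le4\eta$ by (8). Now (9) gives $\mathcal I^*-\mathcal I(T)\ge w(1-\eta)^3-4\eta$. Since $\eta$ was arbitrary, the claim follows. ■

The bound (10) depends on the network only through $n_*$. By Lemma 13, one $n_*$ serves a whole family of networks under two conditions. They must have a common degree bound, and for each $\varepsilon>0$ they must have regions of uniformly bounded size with $\|D\|_q\le\varepsilon$. We can therefore leave the choice of wiring to the designer.

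**Corollary 16** *Fix a prior, a discount function, and constants $k$, $m$, $L$ and $b$. Consider all agents of width $b$ on networks embedded in $\mathbb R^k$, with at most $m$ vertices in any unit cube and with links of length at most $L$. The supremum of their intelligence is less than $\mathcal I^*$.*

**Proof** The degrees are uniformly bounded, and the ball $D$ of radius $j$ has $O(j^k)$ vertices. Hence $\|D\|_q=O(j^kq^{-2j})$, with constants that depend only on $k$, $m$ and $L$. ■

Physically, $L$ is the distance that a signal travels in one cycle.

**Corollary 17** *Fix a prior, a discount function and an integer $\Delta$. There is a width $b$ for which agents on networks of degree at most $\Delta$ come arbitrarily close to $\mathcal I^*$ if and only if $\Delta\ge q^2+1$.*

**Proof** In the tree where every vertex has $q^2$ children, the uniform distribution on level $n$ gives an $(n,1)$-supply tree, so Lemma 11 applies. If $\Delta\le q^2$, the ball $D$ of radius $j$ has size bounded in terms of $j$ and $q$, and at most $q^2(q^2-1)^j$ boundary vertices. Hence $\|D\|_q\le(1-q^{-2})^j$. ■

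With binary observations and binary rewards, 17 neighbors per cell are thus enough, while 16 are too few for every fixed cell size.

## 6. Conclusion

Whether many bounded cells can replace one unbounded control is decided, away from equality, by comparing the round-trip capacity of their network with the number of possible perceptions. Above the threshold, adding cells brings real-time intelligence arbitrarily close to its maximum. Below it, adding cells does not. Pipelines, and all hardware of bounded density and signal speed in Euclidean space, lie below it. Although intelligence scores can be changed drastically by the choice of prior, this classification is the same for every prior.

The results have limits. The agents of Theorem 8 store a policy in advance, so the theorem gives no way to compute a nearly optimal one. The constant in the second part of Theorem 9 is very small, and the horizon at which it applies depends on the network and the width. The theorem therefore does not show that the ceiling is low in practice. Finally, networks other than trees with $\beta(G)=q$ and $\kappa_q(G)>0$ remain unclassified in general, because the rounding in Lemma 12 needs strict inequality.

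## References

Arden, D. N. 1961. Delayed-logic and finite-state machines. In *Proceedings of the 2nd Annual Symposium on Switching Circuit Theory and Logical Design*, 133–151.

Chazelle, B., and Monier, L. 1985. A model of computation for VLSI with related complexity results. *Journal of the ACM* 32(3):573–588.

Chen, J.; Rajaraman, R.; and Sundaram, R. 2006. Meet and merge: Approximation algorithms for confluent flows. *Journal of Computer and System Sciences* 72(3):468–489.

Cole, S. N. 1969. Real-time computation by n-dimensional iterative arrays of finite-state machines. *IEEE Transactions on Computers* C-18(4):349–365.

Gavane, V. 2013. A measure of real-time intelligence. *Journal of Artificial General Intelligence* 4(1):31–48.

Genewein, T.; Franklin, M.; Lerchner, A.; et al. 2026. From AGI to ASI. arXiv:2606.12683.

Hutter, M. 2005. *Universal Artificial Intelligence: Sequential Decisions Based on Algorithmic Probability*. Springer, Berlin.

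Legg, S., and Hutter, M. 2007. Universal intelligence: A definition of machine intelligence. *Minds & Machines* 17(4):391–444.

Leike, J., and Hutter, M. 2015a. Bad universal priors and notions of optimality. In *Conference on Learning Theory*. arXiv:1510.04931.

Leike, J., and Hutter, M. 2015b. On the computability of AIXI. In *Uncertainty in Artificial Intelligence*. arXiv:1510.05572.

Leiserson, C. E., and Saxe, J. B. 1983. Optimizing synchronous systems. *Journal of VLSI and Computer Systems* 1(1):41–67.

Lyons, R. 1990. Random walks and percolation on trees. *Annals of Probability* 18(3):931–958.

Lyons, R., and Peres, Y. 2016. *Probability on Trees and Networks*. Cambridge University Press.

Nayak, A. 1999. Optimal lower bounds for quantum automata and random access codes. In *Proceedings of the 40th Annual Symposium on Foundations of Computer Science*, 369–376.

Nielsen, M. A., and Chuang, I. L. 2000. *Quantum Computation and Quantum Information*. Cambridge University Press.

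Orseau, L., and Ring, M. 2012. Space-time embedded intelligence. In *Artificial General Intelligence*, volume 7716 of *LNAI*, 209–218. Springer, Berlin.

Pawłowski, M.; Paterek, T.; Kaszlikowski, D.; Scarani, V.; Winter, A.; and Żukowski, M. 2009. Information causality as a physical principle. *Nature* 461:1101–1104.

Russell, S. J., and Subramanian, D. 1995. Provably bounded-optimal agents. *Journal of Artificial Intelligence Research* 2:575–609.

Vitányi, P. M. B. 1988. Locality, communication, and interconnect length in multicomputers. *SIAM Journal on Computing* 17(4):659–672.
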